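\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\rot}{\operatorname{curl}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}
\title{Optimal Placement of Dipoles in an Eddy Current Problem:\\ the Sharp Rate for Concentric Balls}
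\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a time-harmonic eddy current system controlled by $N$ dipoles whose positions and intensities are both unknown. The conductor is homogeneous and isotropic in a ball of radius $R$. The target is the field of an arbitrary source of mass at most one in a concentric ball of radius $a<R$, and it is tracked outside the larger ball. For real sources and intensities we prove that the worst-case optimal error is $(a/R)^{(1+o(1))\sqrt{3N/2}}$, whereas the best positions fixed in advance give $(a/R)^{(1+o(1))\sqrt{3N/4}}$. Optimizing the positions is therefore asymptotically equivalent to doubling the number of dipoles; in the complex case the factor is $3/2$. The first rate is attained with total intensity close to one, and it is the exact rate for almost every target drawn from an explicit Gaussian law. The main step is an exact quadrature theorem for multipole moments, in which the number of dipoles is asymptotically that given by counting parameters.
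\end{abstract}

\section{Introduction}

A natural way to act on an electromagnetic field is through finitely many small antennas, that is, through a source
\begin{equation}\label{sum}
\sum_{j=1}^N\p_j\delta_{x_j}.
\end{equation}
Caselli \cite{Cas} studied the optimal control of an eddy current system by such a source. He observed that unknown positions make the problem non-convex, and that its relaxation to measures need not return a control of the form \eqref{sum}. He therefore fixed one position, assumed the material to be homogeneous in a ball around it, and derived optimality conditions for a real intensity, with the fields tracked outside that ball. This leaves a quantitative question open: how well can $N$ dipoles do, and how much is lost by fixing their positions?

We answer both parts in the same setting, for targets generated by sources of mass at most one in a smaller concentric ball. Let $a<R$ be the two radii. Let $d$ be the number of real parameters of a dipole, so that $d=6$ if sources and intensities are real and $d=9$ if they are complex. Theorem \ref{main} states that the worst-case errors with free positions and with the best fixed positions satisfy
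\begin{equation}\label{rates}
e_N^{\rm free}=(a/R)^{(1+o(1))\sqrt{dN}/2},\qquad
e_N^{\rm fix}=(a/R)^{(1+o(1))\sqrt{(d-3)N}/2}.
\end{equation}
Thus each coordinate of a position is worth as much as a linear parameter. The upper bound comes from Theorem \ref{quad}: the multipole moments up to order $L$ of \emph{every} such source, which form about $4L^2$ real numbers, are reproduced exactly by $(4/d+o(1))L^2$ dipoles of total intensity close to one in a slightly larger ball.

The planar theory suggests a different answer. There, static dipole fields are rational functions, and fixed poles give the rate $(a/R)^N$ of Walsh \cite{Wal}. Free poles do not improve the worst case: by the argument principle, no rational function with $N$ poles approximates $(a/z)^{N+1}$ on $|z|=R$ better than zero does. For an individual function the exponent doubles along a subsequence, as Parfenov \cite{Par} proved in answer to a conjecture of Gonchar. In \eqref{rates} the gain is uniform in the target and holds for all large $N$.

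In computations, movable point sources go back at least to Mathon and Johnston \cite{MJ}, and Mikki and Kishk \cite{MK} fit dipoles to antenna fields by nonlinear optimization. The pseudoparticle method of Makino \cite{Mak} replaces a harmonic expansion of order $L$ by point masses. Counting unknowns suggests that about $L^2/4$ masses could suffice, but the method fixes the positions to obtain a linear problem. Theorem \ref{static} shows that the count is asymptotically correct. For the discretization of measure-valued sources in magnetostatics we refer to Baratchart \textit{et al.} \cite{BHV}. We know of no earlier sharp rate for free point sources in three dimensions.

Counting parameters does not by itself solve a real nonlinear system. Results such as that of Alexander and Hirschowitz \cite{AH} concern generic data and complex points. The general passage to all data and real points, due to Blekherman and Teitler \cite{BT}, loses a factor two, which here is the entire gain. The optimal spherical designs of Bondarenko \textit{et al.} \cite{BRV} also have the right size only up to a constant. We proceed by constructing nearly minimal configurations of dipoles that have vanishing moments and at which the moment map is a submersion. A small copy of such a configuration imitates an arbitrary multipole of fixed order. We then distribute these copies near a sphere and remove the remaining error by a fixed point argument.

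Several tools are borrowed. The separation of scales in Lemma \ref{glue} is modelled on Viro's patchworking \cite{Vir}. Lemma \ref{fixed} adapts the stationarity argument for secant varieties of {\AA}dlandsvik \cite{Adl}, in the equivariant form of Blomenhofer and Casarotti \cite{BC}. Lemma \ref{onepoint} uses concentration operators as in Landau \cite{Lan}, and the lower bound follows the method of Warren \cite{War}.

Section 2 collects assumptions and notation. Section 3 relates the state to the moments of the source. Section 4 contains the construction of the dipoles, and Section 5 treats the control problem.

\section{Preliminaries}

\textbf{Geometrical assumptions.} We use the setting of \cite{Cas}. The sets $\Omega_C\Subset\Omega\subset\R^3$ are bounded, simply connected Lipschitz domains, the insulator $\Omega_I=\Omega\setminus\overline{\Omega_C}$ is connected, and $\Gamma=\partial\Omega$. The matrices $\bm\mu,\bm\sigma,\bm\epsilon$ are bounded, measurable, symmetric and uniformly positive definite in $\Omega,\Omega_C,\Omega_I$ respectively, and $\bm\sigma=0$ in $\Omega_I$. Let $B_\rho$ be the open ball of radius $\rho$ about the origin. We assume that
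\begin{equation}\label{hom}
\overline{B_R}\subset\Omega_C,\qquad \bm\mu=\mu_0\operatorname{Id},\quad\bm\sigma=\sigma_0\operatorname{Id}\quad\text{in }B_R
\end{equation}
with positive constants $\mu_0,\sigma_0$. We fix $0<a<R$ and $\omega>0$, and put $\kappa=\omega\mu_0\sigma_0$.

\medskip\noindent
\textbf{Notation.} Either $\K=\R$ and $d=6$, or $\K=\C$ and $d=9$. The dot product is bilinear. A \emph{source} is a $\K^3$-valued measure $\uu$ with compact support in $B_R$, and $\|\uu\|$ is its total variation. The \emph{total intensity} of \eqref{sum} is $\sum_j|\p_j|$. We set
\[
\UU=\{\uu:\ \operatorname{supp}\uu\subset\overline{B_a},\ \|\uu\|\le1\},\qquad
\la\uu,\T\ra=\re\int\T\cdot d\uu .
\]
The pairing depends only on $\pi\T$, where $\pi\T=\re\T$ if $\K=\R$ and $\pi\T=\T$ if $\K=\C$. Dual spaces are real duals. Constants $c,C>0$ never depend on $L$, $N$ or the source.

A \emph{test field} is a solution of $\rot\rot\T+i\kappa\T=0$, or equivalently of $\Delta\T=i\kappa\T$ and $\di\T=0$. The field $\vv=\pi\T$ satisfies
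\begin{equation}\label{realpart}
\di\vv=0,\qquad\Delta^2\vv=-\kappa^2\vv,\qquad\text{and}\quad\T=\vv-i\kappa^{-1}\Delta\vv\ \text{ if }\K=\R.
\end{equation}

\medskip\noindent
\textbf{Spherical waves.} A scalar solution of $\Delta w=i\kappa w$ in a ball about the origin has an expansion
\[
w(x)=\sum_{\ell\ge0}\psi_\ell(|x|)Y_\ell(x),\qquad
\psi_\ell(r)=\sum_{j\ge0}\frac{(i\kappa r^2/4)^j}{j!\,(\ell+3/2)_j},
\]
where $Y_\ell$ is a homogeneous harmonic polynomial of degree $\ell$. The functions $\psi_\ell$ have no real zeros, since Dirichlet eigenvalues are real, and they tend to one locally uniformly. Hence $c\le|\psi_\ell|\le C$ on bounded intervals, uniformly in $\ell$.

Let $U_L$ be the space of sums with $\ell\le L$; its complex dimension is $(L+1)^2$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\partial B_\rho)$. For fixed $0<\rho\le R$, and for $w\in U_L$ and $|x|\le2R$, we have
\begin{equation}\label{bern}
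|\partial^\alpha w(x)|\le C_\alpha L^{1+|\alpha|}\max\{1,|x|/\rho\}^L\|w\|_\rho,\qquad
\|w\|_\rho\ge c\,(\rho/R)^L\|w\|_R .
\end{equation}
These bounds follow from orthogonality, the addition theorem, and interior estimates on balls of radius $1/L$.

Each derivative $\partial_j$ maps $U_L$ into $U_{L+1}$. Therefore the space of test fields
\[
\TT_L=\{\T\in U_L^3:\ \di\T=0\}
\]
has complex dimension at least $3(L+1)^2-(L+2)^2$, and
\begin{equation}\label{dim}
4L^2\le\dim_\R\TT_L\le6(L+1)^2 .
\end{equation}
We call $m_L(\uu)=\la\uu,\cdot\ra\in\TT_L^*$ the \emph{moments} of $\uu$. They include the usual electric and magnetic multipole moments of order less than $L$.

\begin{lem}\label{approx}
Let $0<\rho'<\rho\le R$ and $\vartheta>\rho'/\rho$. For every bounded test field $\T$ in $B_\rho$ there is $\T_L\in\TT_L$ with $\sup_{B_{\rho'}}|\T-\T_L|\le C\vartheta^L\sup_{B_\rho}|\T|$.
\end{lem}
\begin{proof}
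Let $\mathbf S$ be obtained by truncating each component of $\T$ at degree $L-2$. The terms of the expansion satisfy $\|Y_\ell\|_{L^2(\partial B_1)}\le C\rho^{-\ell}\sup|\T|$, so $\T-\mathbf S$ obeys the asserted bound in $C^2(\overline{B_{\rho'}})$. Take $\T_L=i\kappa^{-1}\rot\rot\mathbf S$ and use $\T=i\kappa^{-1}\rot\rot\T$.
\end{proof}

\section{Analysis of the state equation: fields and moments}

The state $\e_\uu$ associated with a source $\uu$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
\rot(\bm\mu^{-1}\rot\e)+i\omega\bm\sigma\e&=-i\omega\uu&&\text{in }\Omega,\\
\di(\bm\epsilon\e)&=0&&\text{in }\Omega_I,\\
(\bm\mu^{-1}\rot\e)\times\n=\mathbf 0,\quad\bm\epsilon\e\cdot\n&=0&&\text{on }\Gamma .
\end{aligned}\right.
\end{equation}
For a right-hand side in $\bm L^2(\Omega_C)$ this problem is well posed in $\bm H(\rot;\Omega)$; see \cite[Corollary 1]{Cas} and \cite{AV}. For measures we subtract the fundamental solution, as in \cite{Cas}. Put
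\[
G=-i\omega\mu_0\big(\Phi\operatorname{Id}+i\kappa^{-1}\nabla^2\Phi\big),\qquad
\Phi(x)=\frac{e^{-\sqrt{i\kappa}\,|x|}}{4\pi|x|},
\]
and let $\chi\in C_c^\infty(B_R)$ equal one near $\operatorname{supp}\uu$. Then
\begin{equation}\label{split}
\e_\uu=\chi\,(G*\uu)+\mathbf M,
\end{equation}
where $\mathbf M\in\bm H(\rot;\Omega)$ solves \eqref{state} with the smooth right-hand side $-\mu_0^{-1}[\rot\rot,\chi](G*\uu)$. This is the only solution that differs from $G*\uu$ by an element of $\bm H(\rot;\Omega)$, and it is linear in $\uu$.

For fixed weights $\nu_E,\nu_H>0$, the observation norm is
\[
\|\e\|_O^2=\int_{\Omega\setminus\overline{B_R}}\nu_E|\e|^2+\nu_H|\bm\mu^{-1}\rot\e|^2 .
\]

\begin{prop}\label{moments}
\textup{(i)} Let $b<R$ and $\vartheta>b/R$. If $\operatorname{supp}\uu\subset\overline{B_b}$ and $m_L(\uu)=0$, then $\|\e_\uu\|_O\le C\vartheta^L\|\uu\|$.

\textup{(ii)} For every source $\uu$ and every $\T\in\TT_L$, we have $|\la\uu,\T\ra|\le CL^2\|\T\|_R\|\e_\uu\|_O$.
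\end{prop}
\begin{proof}
(i) Choose $\rho\in(b,R)$ with $b/\rho<\vartheta$, and take $\chi=1$ near $\overline{B_\rho}$. For $x\in\operatorname{supp}\nabla\chi$, the rows of $G(x-\cdot)$ and their first derivatives are uniformly bounded test fields in $B_\rho$. Since $\TT_L$ is a complex space, $\int\T\cdot d\uu=0$ for all $\T\in\TT_L$. By Lemma \ref{approx}, the right-hand side of the problem for $\mathbf M$ is bounded by $C\vartheta^L\|\uu\|$. Finally, $\e_\uu=\mathbf M$ outside $B_R$.

(ii) Green's formula in $B_R$ gives
\[
-i\omega\int\T\cdot d\uu=\int_{\partial B_R}(\n\times\bm\mu^{-1}\rot\e_\uu)\cdot\T+\mu_0^{-1}(\n\times\e_\uu)\cdot\rot\T .
\]
Both $\e_\uu$ and $\bm\mu^{-1}\rot\e_\uu$ are of class $\bm H(\rot)$ near $\partial B_R$, so their tangential traces can be taken from outside. By \eqref{state}, their norms in $\bm H(\rot;\Omega\setminus\overline{B_R})$ are at most $C\|\e_\uu\|_O$. By \eqref{bern}, the norms of $\T$ and $\rot\T$ in $\bm H(\rot;B_R)$ are at most $CL^2\|\T\|_R$.
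\end{proof}

\section{Sums of dipoles with prescribed moments}

\subsection{Null configurations}

Let $\PP_j$ be the real vector space of divergence-free polynomial fields $\R^3\to\K^3$, homogeneous of degree $j$, that are biharmonic if $\K=\R$ and harmonic if $\K=\C$. If $\T$ is a test field, the lowest nonzero Taylor term of $\pi\T$ belongs to some $\PP_j$. We write $\PP_{\le M}=\bigoplus_{j\le M}\PP_j$.

A dipole $\xi=(x,\p)\in\R^3\times\K^3$ defines the functional $F_\xi(\vv)=\re(\p\cdot\vv(x))$. For a configuration $\theta=(\xi_1,\dots,\xi_N)$ put $F(\theta)=\sum_iF_{\xi_i}$.

\begin{defi}
Let $\PP$ be a finite-dimensional space of polynomial fields. A configuration $\theta$ is \emph{regular null} for $\PP$ if $F(\theta)=0$ in $\PP^*$ and the derivative of $F$ at $\theta$ maps onto $\PP^*$.
\end{defi}

This property passes to subspaces of $\PP$. The range of the derivative is $\sum_iD_{\xi_i}$, where $D_\xi$ is spanned by the derivatives of $F_\xi$ with respect to $\p$ and $x$. Thus $D_\xi$ records the values $\vv(x)$ and the gradient of $\re(\p\cdot\vv)$ at $x$.

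We treat $\beta$ consecutive degrees at a time, using $k$ regular polygons of dipoles, where
\begin{equation}\label{bk}
(\beta,k)=(3,4)\ \text{ if }\K=\R,\qquad(\beta,k)=(9,8)\ \text{ if }\K=\C.
\end{equation}
In both cases $k/(2\beta)=4/d$.

\begin{lem}\label{block}
For every $\ell\ge-1$, the space $\PP=\PP_{\ell+1}\oplus\dots\oplus\PP_{\ell+\beta}$ has a regular null configuration of at most $k\ell+C$ dipoles, with $C$ independent of $\ell$.
\end{lem}
\begin{proof}
Ranks will be computed after complexification. If $\K=\R$, this means allowing $\vv,x,\p$ to be complex. If $\K=\C$, the embedding $\vv\mapsto(\vv,\overline\vv)$ identifies the complexification of $\PP$ with the pairs $(\vv',\vv'')$ of complex harmonic divergence-free fields of the given degrees. Then $F_\xi=\p'\cdot\vv'(x)+\p''\cdot\vv''(x)$, with independent $x,\p',\p''\in\C^3$. All the matrices below are polynomial in these parameters. A rank attained at some complex parameter is therefore attained, or exceeded, at generic real parameters.

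\emph{Step 1: decomposition under rotations.}
Let $O_\varphi$ be the rotation by the angle $\varphi$ about the $x_3$-axis, and let $\vv^\varphi(x)=O_\varphi^{-1}\vv(O_\varphi x)$. The complexification of $\PP$ is the sum of the spaces
\[
E_m=\{\vv:\ \vv^\varphi=e^{im\varphi}\vv\},\qquad|m|\le\ell+\beta+1.
\]
The reflection $x_2\mapsto-x_2$ exchanges $E_m$ and $E_{-m}$.

Use the coordinates $\zeta=x_1+ix_2$, $\tilde\zeta=x_1-ix_2$, $z=x_3$, and put $t=\zeta\tilde\zeta$ and $v_\pm=v_1\pm iv_2$. For $q\ge0$,
\begin{equation}\label{lap}
\Delta\Big(\zeta^q\sum_jt^ja_j(z)\Big)=\zeta^q\sum_jt^j\big(4(j+1)(q+j+1)a_{j+1}+a_j''\big).
\end{equation}
Hence a harmonic polynomial of this form is freely parametrized by $a_0$, and a biharmonic one by $a_0,a_1$. In particular $\dim E_m\le6\beta$ for all $m$.

For $m\ge1$, a field with $\vv^\varphi=e^{im\varphi}\vv$ has the form
\[
v_-=\zeta^{m-1}\sum_jt^jf_j(z),\qquad v_3=\zeta^m\sum_jt^jg_j(z),\qquad v_+=\zeta^{m+1}\sum_jt^jh_j(z).
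\]
Its divergence is $\partial_\zeta v_++\partial_{\tilde\zeta}v_-+\partial_zv_3$, which vanishes if and only if
\begin{equation}\label{div}
(m+1+j)h_j+(j+1)f_{j+1}+g_j'=0\qquad\text{for all }j\ge0.
\end{equation}
For a harmonic field the divergence is harmonic, so the equation with $j=0$ suffices. For a biharmonic field, those with $j=0,1$ suffice.

\emph{Step 2: if $2\le|m|\le\ell-2$, there are complex dipoles $\xi_1,\dots,\xi_k$ such that}
\begin{equation}\label{star}
D_{\xi_1},\dots,D_{\xi_{k/2}}\ \text{ and }\ F_{\xi_{k/2+1}},\dots,F_{\xi_k}\quad\text{have trivial common kernel in }E_m.
\end{equation}
We may assume $m>0$. It is enough to show that the first $k/2$ spaces have joint rank at least $\dim E_m-k/2$, because a suitable $F_\xi$ lowers the dimension of any nonzero kernel. Place $\xi_i$, for $i\le k/2$, at the complex point $(\zeta,\tilde\zeta,z)=(1,0,z_i)$, with distinct $z_i\ne0$. Each free coefficient below ranges over the span of $\beta$ consecutive powers of $z$. In such a space, any Hermite interpolation problem with at most $\beta$ data at nonzero nodes is solvable.

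Let $\K=\R$. The free coefficients are $f_0,g_0,h_0,g_1$, since \eqref{div} determines $f_1$ and then $h_1$. Thus $\dim E_m=12$. Choose $\p_1\cdot\vv=v_3$ and $\p_2\cdot\vv=v_+$. Taking values and the derivatives $\partial_z,\partial_{\tilde\zeta}$, we obtain the functionals
\[
f_0,\ g_0,\ h_0,\ g_0',\ g_1\ \text{ at }z_1,\qquad f_0,\ g_0,\ h_0,\ h_0',\ h_1\ \text{ at }z_2 .
\]
The eight data on $f_0,g_0,h_0$ can be prescribed arbitrarily. This fixes $f_1$ and $f_2$. Since $(m+2)h_1=-2f_2-g_1'$, the remaining two data amount to $g_1(z_1)$ and $g_1'(z_2)$, which can also be prescribed. The rank is at least $10=12-2$.

Let $\K=\C$. In each of the two copies the free coefficients are $f_0,g_0$, and
\[
f_1=-\frac{f_0''}{4m},\qquad(m+1)h_0=\frac{f_0''}{4m}-g_0' .
\]
Thus $\dim E_m=36$. Choose the intensities so that $F_{\xi_i}$ evaluates $v_-'$ for $i=1,2$ and $v_-''$ for $i=3,4$. On the first copy we obtain $f_0,g_0,h_0$ at all four nodes, and also $f_0',f_0''$ at $z_1,z_2$. These are eight Hermite data for $f_0$ and, once $f_0$ is chosen, eight Hermite data for $g_0$. The second copy is symmetric. The rank is at least $32=36-4$.

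\emph{Step 3: polygons.}
Let $n=\ell+\beta+2$. Given $k$ real dipoles $\xi_i$, form the configuration of the $kn$ dipoles $O_{2\pi j/n}\xi_i$, rotating positions and intensities alike. We claim that, for generic $\xi_i$, the derivative of $F$ at this configuration has corank at most $C$.

The common kernel of the spaces $D_{O_{2\pi j/n}\xi_i}$ is invariant under the cyclic group of rotations. It is therefore the direct sum of the common kernels of $D_{\xi_1},\dots,D_{\xi_k}$ in $E_0$ and in the spaces $E_m\oplus E_{m-n}$, $0<m<n$. For all but a bounded number of $m$, both $m$ and $n-m$ lie in $[2,\ell-2]$. It suffices to find, for each such $m$, complex dipoles for which the kernel in $E_m\oplus E_{m-n}$ is trivial.

Write $\vv=\vv_1+\vv_2$ according to this sum. The space $D_\xi$ contains $F_\xi$ and
\[
\partial_\varphi F_{O_\varphi\xi}\big|_{\varphi=0}:\ \vv\longmapsto imF_\xi(\vv_1)+i(m-n)F_\xi(\vv_2).
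\]
Hence it contains $\vv\mapsto F_\xi(\vv_1)$ and $\vv\mapsto F_\xi(\vv_2)$ separately. For a complex angle $\varphi$, the space $D_{O_\varphi\xi}$ consists of the functionals
\[
\vv\longmapsto\lambda(\vv_1)+\tau\lambda(\vv_2),\qquad\lambda\in D_\xi,\quad\tau=e^{-in\varphi}.
\]
As $\tau\to0$, limits of its elements include $\lambda(\vv_1)$ for every $\lambda\in D_\xi$, as well as $F_\xi(\vv_2)$. As $\tau\to\infty$, the roles of $\vv_1$ and $\vv_2$ are exchanged.

By Step 2, generic dipoles satisfy \eqref{star} on $E_m$ and, with the two halves interchanged, on $E_{m-n}$. Rotate them, letting $\tau\to0$ for the first half and $\tau\to\infty$ for the second. The limiting functionals have trivial common kernel. Injectivity is an open condition, so the same is true before the limit. This proves the claim.

Adding at most $C$ dipoles of intensity zero at suitable points, we obtain a real configuration $\theta_0$ at which $F$ is a submersion.

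\emph{Step 4: cancellation of the moments.}
The functional $F(\theta_0)$ is invariant under the cyclic group, so it vanishes on every $E_m$ with $m\ne0$. It therefore depends only on the average $\vv^0$ of the fields $\vv^\varphi$.

Suppose that all derivatives of $\vv\in\PP$ of order at most three vanish at the points $(0,0,1),\dots,(0,0,\beta)$. On the axis each such derivative is a combination of at most $\beta$ consecutive powers of $z$, so it vanishes on the whole axis. The same then holds for $\vv^0$. Up to reflection, the components $v_3^0,v_\pm^0$ have the form \eqref{lap} with $q\le1$, and their coefficients $a_0,a_1$ vanish. Thus $\vv^0=0$.

It follows that $F(\theta_0)$ is a linear combination of these derivatives. Replacing them by difference quotients, we find configurations $\theta_\varepsilon$ of at most $C$ dipoles with $F(\theta_\varepsilon)\to F(\theta_0)$ as $\varepsilon\to0$. For small $\varepsilon$ there is $\theta$ near $\theta_0$ with $F(\theta)=F(\theta_\varepsilon)$ at which $F$ is still a submersion. Append to $\theta$ the dipoles of $\theta_\varepsilon$ with reversed signs.
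\end{proof}

\begin{lem}\label{glue}
The space $\PP_{\le M}$ has a regular null configuration of $N_M\le(4/d)M^2+O(M)$ dipoles.
\end{lem}
\begin{proof}
Suppose that $\theta_0$ is regular null for $\PP_{\le\ell}$ and that $\theta_0'$ is regular null for the next $\beta$ degrees. For $(\theta,\theta')$ near $(\theta_0,\theta_0')$, replace each dipole $(x,\p)$ of $\theta$ by $(\varepsilon x,\varepsilon^{-\ell-1/2}\p)$ and append $\theta'$. On $\PP_j$ the resulting functional is
\[
\varepsilon^{j-\ell-1/2}F(\theta)+F(\theta').
\]
Multiply it by $\varepsilon^{\ell+1/2-j}$ when $j\le\ell$. As $\varepsilon\to0$, the rescaled map converges in $C^1$ to the map equal to $F(\theta)$ on the degrees $j\le\ell$ and to $F(\theta')$ on the others. The limit has a regular zero, and hence so does the rescaled map for small $\varepsilon$. By induction and Lemma \ref{block}, the number of dipoles needed is at most $kM^2/(2\beta)+O(M)$.
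\end{proof}

For fixed positions a softer argument is enough.

\begin{lem}\label{fixed}
There are $N_M'\le4M^2/(d-3)+O(M)$ points such that no nonzero field in $\PP_{\le M}$ vanishes at all of them.
\end{lem}
\begin{proof}
The parametrization in Steps 1 and 2 above gives $\dim_\R\PP_j=8j+O(1)$, so $\dim_\R\PP_{\le M}=4M^2+O(M)$. Let $\Pi(x;x_1,\dots,x_j)\subset\K^3$ be the space of values at $x$ of those fields that vanish at $x_1,\dots,x_j$. Its generic dimension $r_j$ over $\K$ is nonincreasing in $j$.

Suppose that $r_j=r_{j+1}$. For generic points, deleting any one of $x_1,\dots,x_{j+1}$ then leaves $\Pi$ unchanged. Hence the rational map $\Pi(x;x_1,\dots,x_j)$ does not depend on $x_1,\dots,x_j$. Since $\PP_{\le M}$ is invariant under rigid motions, $\Pi$ is a constant subspace invariant under all rotations. So $r_j\in\{0,3\}$.

Each of the values $1$ and $2$ therefore occurs at most once, and $\frac13\dim_\K\PP_{\le M}+2$ is an upper bound for the number of generic points needed.
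\end{proof}

\subsection{Clusters that imitate multipoles}

Write $j^M\vv(y)=(\partial^\alpha\vv(y))_{|\alpha|\le M}$.

\begin{lem}\label{cluster}
Fix $M$. For small $\varepsilon>0$ and every real-linear functional $\lambda$ on jets with $|\lambda|\le1$, there is a sum $\uu_\lambda$ of $N_M$ dipoles in $B_{C\varepsilon}$, of total intensity at most $C\varepsilon^{-M}$, such that
\begin{equation}\label{imit}
\big|\la\uu_\lambda,\T\ra-\lambda\big(j^M\pi\T(0)\big)\big|\le C\varepsilon\sup_{B_{C\varepsilon}}|\nabla^{M+1}\T|
\end{equation}
for every entire test field $\T$. The dipoles depend continuously on $\lambda$, and $C$ is independent of $\varepsilon$ and $\lambda$. The same holds with $N_M'$ dipoles whose positions do not depend on $\lambda$.
\end{lem}
\begin{proof}
Consider the real space of Taylor polynomials of degree $M$ at the origin of the fields $\pi\T$. Choose a basis $(Q_s)$ whose lowest homogeneous parts, of degrees $n_s\le M$, are linearly independent. These parts lie in $\PP_{\le M}$. The map
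\[
H(\varepsilon,\theta)=\Big(\varepsilon^{-n_s}\sum_i\re\big(\p_i\cdot Q_s(\varepsilon x_i)\big)\Big)_s
\]
is polynomial, and $H(0,\cdot)$ has a regular zero by Lemma \ref{glue}. The implicit function theorem gives a bounded continuous map $\theta(\varepsilon,y)$ with $H(\varepsilon,\theta(\varepsilon,y))=y$ for small $\varepsilon$ and $y$.

Take $y_s=c\,\varepsilon^{M-n_s}\lambda(j^MQ_s(0))$ with a small fixed $c$, and set
\[
\uu_\lambda=c^{-1}\varepsilon^{-M}\sum_i\p_i\delta_{\varepsilon x_i}.
\]
This source acts on each $Q_s$ exactly as $\lambda$ does, and the Taylor remainder gives \eqref{imit}. For the last assertion, freeze the $x_i$ at the points of Lemma \ref{fixed}. Then $H(0,\cdot)$ is a linear surjection in the intensities, and the same argument applies.
\end{proof}

\subsection{Placement of the clusters}

Fix $0<b<R$ and $M\ge1$, and give $U_L$ the norm $\|\cdot\|_b$. We need nearly as few centres as the dimension allows, with at most a polynomial loss in stability. Define
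\[
J_yw=\big(L^{-1-|\alpha|}\partial^\alpha w(y)\big)_{|\alpha|\le M,\ \alpha_3\le1}\in\C^{(M+1)^2}.
\]
By \eqref{bern}, these maps are uniformly bounded on $U_L$ for $|y|\le b+1/L$.

\begin{lem}\label{onepoint}
For each $\eta>0$ there is $c>0$ with the following property. If $L$ is large and $W\subset U_L$ is a subspace with $\dim W\ge\eta L^2$, then for some $|y|\le b+1/L$ the image under $J_y$ of the unit ball of $W$ contains the ball of radius $c$.
\end{lem}
\begin{proof}
\emph{Step 1: localization.} Let $A$ be a large number. The constants in this proof do not depend on $A$, and $L$ is taken large after $A$ is fixed. For $y\in\partial B_b$, consider on $W$ the Hermitian form $\int_{S_y}|w|^2$, where
\[
S_y=\{x\in\partial B_b:\ |x-y|<A/L\}.
\]
The cap $S_y$ has area $\pi A^2/L^2$. The eigenvalues of the form lie in $[0,1]$. Averaging over $y$, we find a cap for which the trace is at least $\eta A^2/(4b^2)$.

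Take a $1/(AL)$-net of this cap with at most $CA^4$ points. By \eqref{bern}, a unit vector of $W$ that vanishes on the net is bounded by $CL/A$ on the cap. So the trace of the form on the subspace of functions vanishing on the net is at most $C$. By interlacing, the eigenvalues after the first $CA^4$ have sum at most $C$. Consequently at least $\eta A^2/(4b^2)-C$ eigenvalues exceed $A^{-4}$.

For large $A$ we thus obtain $W'\subset W$ of dimension $n_A=\lceil\eta A^2/(8b^2)\rceil$ on which the rescaled functions $\tilde w(x)=L^{-1}w(y+x/L)$ satisfy
\begin{equation}\label{double}
\sup_{|x|\le A}|\tilde w|\ge\tfrac12A^{-3}\|w\|_b,\qquad|\tilde w(x)|\le Ce^{|x|/b}\|w\|_b\quad\text{for }|x|\le RL .
\end{equation}

\emph{Step 2: passage to the limit.} Suppose that the lemma fails along a sequence with $L\to\infty$ and $c\to0$. Since $\Delta\tilde w=i\kappa L^{-2}\tilde w$, a subsequence of rescaled orthonormal bases of the spaces $W'$ converges in $C^\infty_{\rm loc}(\R^3)$. The limits span an $n_A$-dimensional space $\mathcal H$ of entire harmonic functions, which inherits \eqref{double}. At every point of the unit ball, the map
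\[
h\in\mathcal H\longmapsto(\partial^\alpha h)_{|\alpha|\le M,\ \alpha_3\le1}
\]
fails to be surjective.

If $0\ne h\in\mathcal H$ vanishes to order $K$ at a point of the unit ball, compare its quadratic means on the spheres of radii $2(A+1)$ and $4(A+1)$ about that point. With \eqref{double}, this gives $A^{-3}\le C2^{-K}e^{(4A+5)/b}$. Hence $K\le CA$.

\emph{Step 3: a second differential equation.} On an open set where the above map has constant rank, there are smooth functions $c_\alpha$, not all zero, such that
\[
\sum_{|\alpha|\le M,\ \alpha_3\le1}c_\alpha(x)\,\partial^\alpha h(x)=0\qquad\text{for all }h\in\mathcal H.
\]
Let $q\le M$ be the order of this operator. Choose a point at which its principal symbol $P(X)$ is nonzero. The lowest Taylor term of any $h\in\mathcal H$ at that point is a homogeneous harmonic polynomial annihilated by $P(\partial)$.

Since $P$ has degree at most one in $X_3$, it is nonzero in the integral domain $\C[X]/(X\cdot X)$. Multiplication by $P$ is therefore injective there. By duality, $P(\partial)$ maps the homogeneous harmonic polynomials of degree $j$ onto those of degree $j-q$. Its kernel thus has dimension at most $2q$ in each degree. By Step 2 only degrees $j\le CA$ occur, so
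\[
n_A=\dim\mathcal H\le2M(CA+1).
\]
This is false for large $A$.
\end{proof}

\begin{prop}\label{sampling}
For large $L$ there are at most $L^2/M^2$ points $y_i$, with $|y_i|\le b+1/L$, such that
\[
\|w\|_b\le L^C\max_i|j^Mw(y_i)|\qquad\text{for all }w\in U_L .
\]
\end{prop}
\begin{proof}
Choose $\eta>0$ with $2\eta<M^{-2}-(M+1)^{-2}$. Start from $W_0=U_L$. As long as $\dim W_{i-1}\ge\eta L^2$, choose $y_i$ by Lemma \ref{onepoint} and set $W_i=W_{i-1}\cap\ker J_{y_i}$. The process stops after $I\le(L+1)^2/(M+1)^2$ steps.

The map $J=(J_{y_i})_{i\le I}$ vanishes on $W_I$ and has norm at most $L^2$. On $W_I^\perp=\bigoplus_i(W_{i-1}\ominus W_i)$ it is a square block triangular matrix of some size $n\le(L+1)^2$. Its diagonal blocks have singular values at least $c\ge1/L$. If $s$ singular values of this matrix are smaller than $L^{-4/\eta}$, its determinant gives
\[
L^{-n}\le L^{2n-4s/\eta},\qquad\text{so}\qquad s\le\eta L^2.
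\]
Let $Y$ be spanned by $W_I$ and the corresponding right singular vectors, and let $P_Y$ be the orthogonal projection onto $Y$. Then $\dim Y\le2\eta L^2$ and
\[
\|w-P_Yw\|_b\le L^{4/\eta}|Jw|.
\]
Choose $\dim Y$ further points $y_i'\in\partial B_b$ that maximize the modulus of the evaluation determinant of $Y$. The associated Lagrange functions are bounded by one on $\partial B_b$. Together with \eqref{bern}, this yields
\[
\|P_Yw\|_b\le CL^2\max_i|P_Yw(y_i')|\le CL^2\Big(\max_i|w(y_i')|+CL\|w-P_Yw\|_b\Big).
\]
The two families together have at most $L^2/M^2$ points when $L$ is large.
\end{proof}

\subsection{Exact matching of the moments}

\begin{teo}[Quadrature with asymptotically minimal size]\label{quad}
Let $a<b'<R$ and $\eta>0$. For all sufficiently large $L$ the following hold.
\begin{enumerate}
\item[\textup{(i)}] For every $\uu\in\UU$ there is a sum $\tilde\uu$ of at most $(4/d+\eta)L^2$ dipoles in $B_{b'}$, of total intensity at most $1+\eta$, with $m_L(\tilde\uu)=m_L(\uu)$.
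\item[\textup{(ii)}] There is a set of at most $(4/(d-3)+\eta)L^2$ points in $B_{b'}$ such that, for every $\uu\in\UU$, the moments $m_L(\uu)$ are reproduced by dipoles at these points with total intensity at most $L^C$.
\item[\textup{(iii)}] For some $\uu\in\UU$, no sum of fewer than $4L^2/d$ dipoles has the moments $m_L(\uu)$.
\end{enumerate}
\end{teo}
\begin{proof}
Fix $b\in(a,b')$, and give $\TT_L$ the norm $\|\cdot\|_b$ and $\TT_L^*$ the dual norm. Fix $M$ so large that
\[
N_{M+2}/M^2\le4/d+\eta/2,\qquad N_{M+2}'/M^2\le4/(d-3)+\eta.
\]

\emph{Step 1: arbitrary moments at polynomial cost.}
Apply Proposition \ref{sampling} to the components of $\T\in\TT_L$. In view of \eqref{realpart},
\[
\|\T\|_b\le L^{C_1}\max_i|j^{M+2}\pi\T(y_i)| .
\]
Using the least-squares left inverse of the sampling map, we can write every $\Lambda\in\TT_L^*$ with $|\Lambda|\le1$ as
\[
\Lambda(\T)=L^{C_1}\sum_i\lambda_i\big(j^{M+2}\pi\T(y_i)\big),
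\]
where the $\lambda_i$ depend linearly on $\Lambda$ and $|\lambda_i|\le1$.

Take the cluster $\uu_{\lambda_i}$ of Lemma \ref{cluster} for the order $M+2$, translate it to $y_i$, multiply by $L^{C_1}$ and sum over $i$. The resulting source $\uu(\Lambda)$ has at most $(4/d+\eta/2)L^2$ dipoles. By \eqref{imit} and \eqref{bern}, for $\varepsilon\le1/L$ the error
\[
r(\Lambda)=m_L(\uu(\Lambda))-\Lambda
\]
satisfies $|r(\Lambda)|\le C\varepsilon L^{C_1+M+6}$. Put $\varepsilon=L^{-C_1-M-7}$. For large $L$ we then have $|r|\le1/2$, all the dipoles lie in $B_{b'}$, and their total intensity is at most $L^C$.

If $|\Lambda_*|\le1/2$, the continuous map $\Lambda\mapsto\Lambda_*-r(\Lambda)$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point, and there $m_L(\uu(\Lambda))=\Lambda_*$. After rescaling the intensities, every $\Lambda_*\in\TT_L^*$ is represented by the stated number of dipoles with total intensity at most $L^{C_2}|\Lambda_*|$.

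With the frozen clusters of Lemma \ref{cluster}, the positions do not depend on $\Lambda_*$. Since $|m_L(\uu)|\le CL$ on $\UU$, this proves (ii).

\emph{Step 2: reduction of the intensities.}
Let $L_0=\lfloor\sqrt L\rfloor$. The vector $m_{L_0}(\uu)$ lies in the convex hull of the compact set
\[
\{m_{L_0}(\p\delta_x):\ |\p|\le1,\ |x|\le a\}.
\]
By Carath\'eodory's theorem it equals $m_{L_0}(\uu_0)$, where $\uu_0$ is a sum of $O(L)$ dipoles in $\overline{B_a}$ of total intensity at most one. Lemma \ref{approx} and \eqref{bern} give
\[
|m_L(\uu-\uu_0)|\le CL\vartheta^{L_0}\qquad\text{for some }\vartheta<1.
\]
Step 1 represents this difference with total intensity at most $CL^{C_2+1}\vartheta^{L_0}$, which tends to zero. Adding $\uu_0$ proves (i).

\emph{Step 3: minimality.}
The set $m_L(\UU)$ is convex and symmetric. It spans $\TT_L^*$, because $\pi\T=0$ on $B_a$ forces $\T=0$. So it has interior points. If $dN<4L^2$, then by \eqref{dim} the smooth image of $\R^{dN}$ in $\TT_L^*$ has measure zero.
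\end{proof}

The construction also settles the corresponding static problem.

\begin{teo}[Point charges and static dipoles]\label{static}
Let $0<a<b'$ and $\eta>0$, and let $L$ be sufficiently large. Every real measure on $\overline{B_a}$ of total variation at most one acts on the harmonic polynomials of degree at most $L$ as a sum of at most $(1/4+\eta)L^2$ signed point charges does. Every $\R^3$-valued measure of this kind acts on their gradients as a sum of at most $(1/6+\eta)L^2$ dipoles does. In both cases the points lie in $B_{b'}$ and the total intensity is at most $1+\eta$.
\end{teo}
\begin{proof}
Take $\kappa=0$, so that $\psi_\ell=1$, and use as test fields the real harmonic functions $w$ or their gradients. Lemma \ref{approx} now follows by truncation alone, and the proof of Proposition \ref{sampling} is unchanged.

In Lemma \ref{block} only the rank computation of Step 2 differs. The space $E_m$ is parametrized by the single coefficient $a_0$ in \eqref{lap}. A charge at $(\zeta,\tilde\zeta,z)=(1,0,1)$ gives the functionals $a_0,a_0',a_0''$ at $z=1$. A dipole there with $\p\cdot\nabla w=\partial_{\tilde\zeta}w$ gives $a_0,\dots,a_0^{(4)}$. So \eqref{star} holds with $(\beta,k)=(4,2)$ and $(6,2)$ respectively. Lemma \ref{glue} then yields $M^2/4+O(M)$ charges or $M^2/6+O(M)$ dipoles. Lemma \ref{cluster} and Steps 1 and 2 of the preceding proof apply with these counts, and \eqref{realpart} is not needed.
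\end{proof}

\section{The control problem}

Given $\uu\in\UU$, we take $\e_\uu$ and $\bm\mu^{-1}\rot\e_\uu$ as the desired fields. The tracking functional of \cite{Cas}, without regularization term, is then $\frac12\|\e-\e_\uu\|_O^2$. Fix $p_{\max}>1$. The optimal error with $N$ freely placed dipoles is
\[
e_N(\uu)=\inf\Big\{\|\e_{\tilde\uu}-\e_\uu\|_O:\ \tilde\uu=\sum_{j=1}^N\p_j\delta_{x_j},\ x_j\in B_R,\ \p_j\in\K^3,\ |\p_j|\le p_{\max}\Big\}.
\]
We compare its worst case with that of the best positions chosen before the target is known, for which we impose no bound on the intensities:
\[
e_N^{\rm free}=\sup_{\uu\in\UU}e_N(\uu),\qquad
e_N^{\rm fix}=\inf_{x_1,\dots,x_N\in B_R}\ \sup_{\uu\in\UU}\ \inf_{\p_1,\dots,\p_N\in\K^3}\|\e_{\tilde\uu}-\e_\uu\|_O .
\]

We also use a random target. Let $(\bm\phi_j)$ be an orthonormal basis of the real Hilbert space $L^2(B_a;\K^3)$ consisting of eigenfields of the Dirichlet Laplacian $-\Delta_D$, with eigenvalues $\gamma_j$. For independent standard Gaussian variables $Z_j$, put
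\begin{equation}\label{random}
\uu_G=\sum_j\gamma_j^{-1}Z_j\bm\phi_j\,dx,\qquad\uu_*=\uu_G/\|\uu_G\|\in\UU .
\end{equation}
The series converges in $L^2$ almost surely, since $\gamma_j\ge cj^{2/3}$.

For the lower bounds we need the following form of Warren's theorem \cite{War}, given by Pollack and Roy \cite{PR}. If $n\ge P$, then $n$ real polynomials of degree at most $s$ in $P$ variables realize at most $(8esn/P)^P$ sign vectors in $\{-,0,+\}^n$.

\begin{lem}\label{tube}
Let $H:\R^P\to\R^D$ be polynomial of degree at most $s$, where $s\ge1$ and $1\le P\le D$. Let $Z$ be a standard Gaussian vector in $\R^D$. For $0<\delta\le1$,
\[
\mathbb P\big(\operatorname{dist}(Z,H(\R^P))\le\delta\big)\le2De^{-D^2/2}+(CsD^2)^P\,3^D\delta^{D-P},
\]
with an absolute constant $C$.
\end{lem}
\begin{proof}
The first term bounds the probability that $Z\notin[-D,D]^D$. Divide $\R^D$ into half-open cubes of side $\delta$. The cubes that meet $H(\R^P)\cap[-D-1,D+1]^D$ are distinguished by the signs of the polynomials $H_i-j\delta$ with $|j\delta|\le D+2$. There are at most $7D^2/\delta$ such polynomials, hence at most $(CsD^2/\delta)^P$ such cubes. The $\delta$-neighbourhood of a cube has Gaussian measure at most $(3\delta)^D$.
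\end{proof}

\begin{teo}[Sharp rates]\label{main}
Under the assumptions of Section 2, with $d=6$ for $\K=\R$ and $d=9$ for $\K=\C$,
\[
\lim_{N\to\infty}\big(e_N^{\rm free}\big)^{1/\sqrt N}=\Big(\frac aR\Big)^{\sqrt d/2},\qquad
\lim_{N\to\infty}\big(e_N^{\rm fix}\big)^{1/\sqrt N}=\Big(\frac aR\Big)^{\sqrt{d-3}/2}.
\]
For the random target \eqref{random}, $e_N(\uu_*)^{1/\sqrt N}$ converges almost surely to the first limit. The assertions on free positions remain true if the total intensity is required to be at most $1+\eta$, or if $p_{\max}$ is replaced by $\exp(N^A)$, for any fixed $\eta,A>0$.
\end{teo}
\begin{proof}
\emph{Upper bounds.} Fix $b'\in(a,R)$, $\vartheta\in(b'/R,1)$ and a small $\eta>0$. Let $L$ be the largest integer with $(4/d+\eta)L^2\le N$. By Theorem \ref{quad}(i) and Proposition \ref{moments}(i), every $\uu\in\UU$ is approximated with error at most $C\vartheta^L$ by $N$ dipoles of total intensity at most $1+\eta$. Take the power $1/\sqrt N$ and let $N\to\infty$. Then let $\eta\to0$, $b'\to a$ and $\vartheta\to a/R$. For fixed positions use Theorem \ref{quad}(ii); the additional factor $L^C$ does not affect the limit.

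\emph{Lower bounds.} Fix $0<a'<a$, $\eta>0$ and an integer $A\ge1$. Put
\[
P=dN,\qquad L=\big\lceil(1+\eta)\sqrt P/2\big\rceil,\qquad D=\dim_\R\TT_L.
\]
By \eqref{dim}, $D-P\ge\eta N$ and $D\le CN$. Identify $\TT_L^*$ with $\R^D$ through a real basis of $\TT_L$ that is orthonormal for $\|\cdot\|_R$.

For $\T\in\TT_L$, the standard deviation of $\la\uu_G,\T\ra$ is $\|\Delta_D^{-1}\pi\T\|_{L^2(B_a)}$. Interior estimates for the elliptic equation in \eqref{realpart}, together with \eqref{bern}, give
\[
\|\Delta_D^{-1}\pi\T\|_{L^2(B_a)}\ge c\|\pi\T\|_{H^{-2}(B_a)}\ge c\sup_{B_{a'}}|\T|\ge\varrho_N\|\T\|_R,\qquad\varrho_N=c\,(a'/R)^L .
\]
Hence $m_L(\uu_G)$ has the law of $\varrho_NZ+Z'$, where $Z$ is standard Gaussian and $Z'$ is independent of $Z$.

The basis fields are entire, and by their expansions they are bounded by $C^L$ on the complex ball of radius $2R$. Their Taylor polynomials of degree $N^{A+2}$ therefore approximate them on $B_R$ within $C^L2^{-N^{A+2}}$. So there is a polynomial map $H:\R^P\to\R^D$, of degree at most $N^{A+2}+1$, with the following property for large $N$: the moments of every sum of $N$ dipoles in $B_R$ with $|\p_j|\le\exp(N^{A+1})$ lie within $e^{-N}$ of $H(\R^P)$.

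Condition on $Z'$ and apply Lemma \ref{tube} to $(H-Z')/\varrho_N$ with $\delta=\exp(-\log^2N)$. We obtain
\[
\mathbb P\big(\operatorname{dist}(m_L(\uu_G),H(\R^P))\le\varrho_N\delta\big)\le2De^{-D^2/2}+\exp\big(CN\log N-\eta N\log^2N\big).
\]
The right-hand side is summable, so almost surely this event occurs for only finitely many $N$.

Let $\tilde\uu$ be a competitor for $\uu_*$ with $|\p_j|\le\exp(N^A)$. For large $N$, the intensities of $\|\uu_G\|\tilde\uu$ are at most $\exp(N^{A+1})$. Proposition \ref{moments}(ii) then shows that, almost surely, for all large $N$ and all such $\tilde\uu$,
\[
CL^2\|\uu_G\|\,\|\e_{\tilde\uu}-\e_{\uu_*}\|_O\ge\varrho_N\delta-e^{-N}\ge\tfrac12\varrho_N\delta .
\]
Take the power $1/\sqrt N$ and let $N\to\infty$. Then let $a'\to a$ and $\eta\to0$ along sequences. This proves the lower bound for $e_N(\uu_*)$, and hence for $e_N^{\rm free}$.

For $e_N^{\rm fix}$, choose for each $N$ positions that attain the infimum within $e^{-N}$. They do not depend on $\uu_G$, and the moments they can produce form the image of a linear map on $\R^{(d-3)N}$. The same argument applies with $P=(d-3)N$. No Taylor approximation is involved, so no bound on the intensities is needed.
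\end{proof}

\begin{cor}[The value of free positions]
Under the same assumptions, the least number of freely placed dipoles that tracks every target generated by $\UU$ within $\varepsilon$ is
\[
\Big(\frac4d+o(1)\Big)\Big(\frac{\log(1/\varepsilon)}{\log(R/a)}\Big)^2\qquad\text{as }\varepsilon\to0.
\]
With the best fixed positions, asymptotically twice as many dipoles are needed if $\K=\R$, and $3/2$ times as many if $\K=\C$.
\end{cor}

\begin{rmk}
The results are asymptotic, and the compactness argument in Lemma \ref{onepoint} gives no explicit bound for the terms $o(1)$. The constructed dipoles form clusters of polynomially small diameter, so a minimal separation constraint is not covered. We have not determined the sharp rate for regions other than concentric balls.
\end{rmk}

\end{document}
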